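# Learning Dynamical Systems from Similar Systems at the Instance-Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a linear system from its own trajectories together with those of an auxiliary system whose dynamics are different and unknown. We add a closed-form correction to weighted least squares, and bound the singular values of the resulting error in terms of the Gramians of the two systems and the singular values of the model difference. The estimator needs only the noise levels. The bound has universal constants, and allows singular Gramians and, given enough rollouts, unstable systems. For Gaussian noise, we prove a local minimax lower bound around each pair of systems satisfying a sample size condition. When the input dimension is at most a constant times the state dimension, the bounds match in the spectral norm and, at fixed confidence, in every unitarily invariant norm. We also give a data-dependent bound with no sample size condition, and show that weighted least squares can lose an arbitrarily large factor even with the best weight.

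**Index Terms:** System identification, transfer learning, sample complexity, minimax lower bounds

## I. Introduction

Model-based control requires a model, and the experiments needed to learn one are often expensive. Finite sample analysis of system identification quantifies this cost. For a single linear system, guarantees are available both for one long trajectory [3]–[5] and for many independent trajectories [6], [7]. In several regimes they come with matching lower bounds [5], [7].

Much less is known when part of the data comes from another system, such as a simulator or the same plant before a fault. Joint, federated and sparse transfer methods for dynamical systems are studied in [8]–[10]. For static regression, the papers [11], [12] give minimax or near-minimax estimators when a bound on the parameter difference is known. The paper [13] adapts to unknown relatedness through confidence sets; for convex prediction problems, its rate is that of the better data set used alone. The paper [14] gives adaptive multi-task prediction bounds that involve a constant comparing the designs. These regression results do not treat matrix parameters or regressors generated by the unknown dynamics.

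The closest work is that of Xin, Ye, Chiu and Sundaram [1], which extends [2]. Their main theorem bounds the spectral norm error of least squares with a scalar weight $q$ on the auxiliary data. Its noise term contains the logarithm of a ratio of Gramian bounds. When the auxiliary data dominate, its second term multiplies the model difference by a factor that is at least proportional to the dimension, and that can grow with the trajectory length. Choosing $q$ from the bound requires knowing the model difference. Lower bounds, an optimal estimator, and rank-deficient excitation are left open in [1].

This paper takes up these questions and makes the following contributions.

- We give a closed-form estimator that uses no information about the model difference. Its error bound (Theorem 1) has neither the logarithmic factor nor the amplification factor, and only the sum of the two Gramians needs to be nonsingular. The bound adapts to every singular value of the model difference, and holds for all weighted unitarily invariant norms at once.
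- We prove a matching local minimax lower bound (Theorem 2). We also show that no choice of $q$ lets weighted least squares attain this rate in general (Proposition 2).
- We give a data-dependent bound that needs no stability or sample size condition (Theorem 3). Under exactly the hypotheses of [1, Theorem 1], it is at most ten times the bound of that theorem optimized over $q$, and has no amplification factor (Corollary 1).

To our knowledge, this is the first instance-wise characterization of the optimal error for this problem. Several ingredients have precedents. A coordinatewise version of our information matrix appears in [11], and adaptation through confidence sets is used in [13]. For isotropic designs, our correction is a positive-part Efron–Morris rule [15]. The oracle inequality for that family in [16] requires more rows than columns, which never holds here. Truncated moment estimates of a covariance are standard in meta-analysis [17]. Our concentration and two-point arguments follow [5]. The lower bound uses a matrix analogue of the hardest subfamilies of [18], and minimaxity under all unitarily invariant norms is studied for other models in [19]. The main new steps are Lemmas 2 and 3, which give matching upper and lower constructions when the Gramians and the loss do not commute.

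Section II fixes notation, and Section III describes the problem and the estimator. Section IV states the results, Section V gives examples, and Section VI concludes. Proofs are in the appendix.

## II. Mathematical Notation and Terminology

The transpose and pseudoinverse of $M$ are $M'$ and $M^\dagger$. Its spectral and Frobenius norms are $\|M\|$ and $\|M\|_F$, and $\langle U,M\rangle=\operatorname{tr}(U'M)$. Its singular values are $s_1(M)\ge s_2(M)\ge\cdots$, extended by zeros. For symmetric $M$, the matrix $M_+$ is obtained by setting the negative eigenvalues to zero. The spectral radius is $\rho(\cdot)$.

A symmetric gauge $\Phi$ is a norm on $\mathbb R^n$ that is invariant under permutations and sign changes. It defines the unitarily invariant norm $\|M\|_\Phi=\Phi(s_1(M),\dots,s_n(M))$. Examples are the spectral, Frobenius and nuclear norms. A random vector $w$ is $\sigma^2$-sub-Gaussian if $\mathbb E e^{v'w}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

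## III. Problem Formulation and Algorithm

The true system and the auxiliary system are

$$\bar x_{t+1}=\bar A\bar x_t+\bar B\bar u_t+\bar w_t,\qquad \hat x_{t+1}=\hat A\hat x_t+\hat B\hat u_t+\hat w_t,$$

with states in $\mathbb R^n$ and inputs in $\mathbb R^p$. Let $d=n+p$. We wish to learn $\Theta=[\bar A\ \ \bar B]$. The model difference is $D=[\hat A\ \ \hat B]-\Theta$.

We observe $N_r$ rollouts of length $T_r$ from the true system and $N_p$ rollouts of length $T_p$ from the auxiliary system. Collect the regressors $z_t=[x_t'\ u_t']'$, the next states and the noise vectors as columns, rollout by rollout. Then

$$\bar X=\Theta\bar Z+\bar W,\qquad \hat X=(\Theta+D)\hat Z+\hat W.$$

Let $\bar S=\bar Z\bar Z'$ and $\hat S=\hat Z\hat Z'$, and define the Gramians $\bar\Gamma=\mathbb E\bar S$ and $\hat\Gamma=\mathbb E\hat S$. In statements that apply to either system, we write simply $N,T,Z,W,S,\Gamma$, and so on. The weighted least squares estimate of [1] is

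$$\Theta_{WLS}(q)=(\bar X\bar Z'+q\hat X\hat Z')(\bar S+q\hat S)^{-1}.$$

Our estimator first removes a shrunken estimate of $D$ from the auxiliary data.

**Algorithm 1.** The inputs are the data and two radii $\bar r,\hat r>0$.

1. Set $\bar\Theta_{LS}=\bar X\bar Z'\bar S^\dagger$, $\hat\Theta_{LS}=\hat X\hat Z'\hat S^\dagger$, $\bar P=\bar S/\bar r^2$ and $\hat P=\hat S/\hat r^2$. If $P=\bar P+\hat P$ is singular, return $0$.
2. Set $H=\bar PP^{-1}\hat P$, which is symmetric positive semidefinite, and $Y=(\hat\Theta_{LS}-\bar\Theta_{LS})HH^\dagger$. Compute
$$K=(Y'Y-4H^\dagger)_+,\qquad \tilde D=Y(K+4H^\dagger)^\dagger K.$$
3. With $q=\bar r^2/\hat r^2$, return
$$\tilde\Theta=\big(\bar X\bar Z'+q(\hat X-\tilde D\hat Z)\hat Z'\big)(\bar S+q\hat S)^{-1}.$$

The data-independent results use the following assumption.

**Assumption 1.** All initial states, inputs and noise vectors are independent, and rollouts of the same system are identically distributed. Each of these vectors is a deterministic matrix times a vector with independent, unit-variance, $\nu^2$-sub-Gaussian coordinates. The vectors $\bar w_t$ and $\hat w_t$ are sub-Gaussian with known positive parameters $\bar\sigma^2$ and $\hat\sigma^2$. Finally, $\bar\Gamma+\hat\Gamma\succ0$.

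This covers the setting of [1], and also allows correlated coordinates and singular covariances. Note that $\nu\ge1$.

**Definition 1.** The *effective sample size* of a system is the largest $m\in(0,\infty]$ such that
$$\mathbb E\langle U,Z\rangle^2\le \operatorname{tr}(U'\Gamma U)/m\quad\text{for all }U\in\mathbb R^{d\times NT}.$$
We denote it by $\bar m$ and $\hat m$ for the two systems.

**Definition 2.** Let $\bar P,\hat P\succeq0$ have a positive definite sum, and let $L$ be a matrix with $d$ rows. The *information matrix* at level $s\ge0$ and the *error profile* are
$$J(s)=\bar P+\hat P(I+s^2\hat P)^{-1},\qquad \varepsilon_i(L)=s_i\big(J(s_i(D))^{-1/2}L\big),\quad 1\le i\le n.$$

We measure the error through $(\tilde\Theta-\Theta)L$. Taking $L=I$ gives the parameter error, $L=[I_n\ \ 0]'$ gives the error in $\bar A$, and $L=\bar\Gamma^{1/2}$ gives the prediction error.

## IV. Analysis of the System Identification Error

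We first give upper and lower bounds in terms of the Gramians, and then a bound in terms of the observed matrices $\bar S,\hat S$.

### A. Data-independent Bounds

Let $\beta=d+\log(1/\delta)$. We write $J_*$ and $\varepsilon^*$ for the quantities of Definition 2 built from $\bar P_*=\bar\Gamma/(\beta\bar\sigma^2)$ and $\hat P_*=\hat\Gamma/(\beta\hat\sigma^2)$. Explicitly,

$$J_*(s)=\frac{\bar\Gamma}{\beta\bar\sigma^2}+\hat\Gamma\big(\beta\hat\sigma^2I+s^2\hat\Gamma\big)^{-1}.$$

Below, $c_0\ge1$ is a universal constant.

**Theorem 1.** *Let Assumption 1 hold and fix $\delta\in(0,1/4)$. Suppose that*
$$\max\{N_r,\bar m\}\ge c_0\nu^4\beta,\qquad \max\{N_p,\hat m\}\ge c_0\nu^4\beta. \tag{1}$$
*Run Algorithm 1 with $\bar r^2=32\beta\bar\sigma^2$ and $\hat r^2=32\beta\hat\sigma^2$. With probability at least $1-4\delta$, for all $L$, all $i\le n$ and all symmetric gauges $\Phi$,*
$$s_{3i-2}\big((\tilde\Theta-\Theta)L\big)\le34\,\varepsilon_i^*(L),\qquad \|(\tilde\Theta-\Theta)L\|_\Phi\le102\,\Phi(\varepsilon^*(L)). \tag{2}$$
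*In particular,*
$$\|\tilde\Theta-\Theta\|\le\frac{34}{\sqrt{\lambda_{min}(J_*(\|D\|))}}. \tag{3}$$

**Remark 1. Interpretation of Theorem 1.** The matrix $J_*(s)$ adds the information in the true data to that in the auxiliary data, with the latter capped at $1/s^2$ in every direction.

*Noise and model difference:* Keeping only one term of $J_*$ in (3) gives
$$\|\tilde\Theta-\Theta\|\le34\min\Bigg\{\bar\sigma\sqrt{\frac{\beta}{\lambda_{min}(\bar\Gamma)}},\ \ \hat\sigma\sqrt{\frac{\beta}{\lambda_{min}(\hat\Gamma)}}+\|D\|\Bigg\}. \tag{4}$$
In the setting of [1], $\lambda_{min}(\Gamma)\ge NT\sigma_{min}^2$, where $\sigma_{min}^2$ is the smallest coordinate variance of $x_0,u_t,w_t$. The coefficient of $\|D\|$ in (4) is universal, and an arbitrarily poor auxiliary system does not worsen the rate. For unstable systems, the corresponding coefficient in [1, Theorem 1] is exponential in $T_p$, and the noise term there has an extra factor of order $\sqrt T$.

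*Using both data sets:* The bound (3) can be arbitrarily smaller than (4), because the two experiments may excite different directions. The bound (2) gains further when $D$ has few large singular values. Section V illustrates both effects.

Condition (1) holds for any pair of systems once each has $c_0\nu^4\beta$ rollouts. The next result shows that one long rollout suffices for a strictly stable system. For a system with matrices $A,B$, let
$$\mathcal A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad \eta_0=\begin{bmatrix}x_0\\u_0\end{bmatrix},\qquad \eta_t=\begin{bmatrix}w_{t-1}\\u_t\end{bmatrix}\quad(t\ge1).$$

**Proposition 1.** *Let Assumption 1 hold.*

*(a) Every system has $m\ge N/d$.*

*(b) If $\Sigma/\chi\preceq\operatorname{Cov}(\eta_t)\preceq\Sigma$ for all $t$, for some $\Sigma\succeq0$ and $\chi\ge1$, then $m\ge N/(\chi(1+\log T))$.*

*(c) If, in addition, $\Sigma$ is a multiple of $I$ and $\rho(A)<1$, then $m\ge NT/(\chi\gamma^2)$, where $\gamma=\sum_{k\ge0}\|\mathcal A^k\|$.*

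We now turn to optimality. Fix a pair $(\Theta,D)$, the sample sizes, and the laws of the initial states, inputs and noise. Let $\mathcal U$ be the set of pairs $(\Theta+E,D+F)$ such that
$$E\bar P_*E'+(E+F)\hat P_*(E+F)'\preceq\tfrac1{16}I,\qquad s_i(F)\le s_i(D)\ \text{ for all }i. \tag{5}$$
Thus each system moves by no more than its statistical resolution, and every unitarily invariant norm of the model difference at most doubles.

Let $\mathcal R_\Phi(L)$ be the infimum of all $t$ for which some estimator $\check\Theta$ satisfies
$$\mathbb P\big(\|(\check\Theta-\Theta-E)L\|_\Phi>t\big)\le4\delta$$
under every pair in $\mathcal U$. This estimator may depend on $\Theta,D,L$ and $\Phi$.

**Theorem 2.** *Let Assumption 1 hold with $\bar w_t\sim\mathcal N(0,\bar\sigma^2I)$ and $\hat w_t\sim\mathcal N(0,\hat\sigma^2I)$. Fix $\delta\in(0,1/20]$, and suppose that $\min\{\bar m,\hat m\}\ge4c_0\nu^4\beta$ at $(\Theta,D)$. Then, for all $L$ and $\Phi$,*
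$$\frac1{1400}\sqrt{\frac n\beta}\;\Phi(\varepsilon^*(L))\le\mathcal R_\Phi(L)\le408\,\Phi(\varepsilon^*(L)). \tag{6}$$
*For the spectral norm,*
$$\frac1{2000}\sqrt{\frac nd}\;\varepsilon_1^*(L)\le\mathcal R_\Phi(L)\le68\,\varepsilon_1^*(L). \tag{7}$$
*The estimator of Theorem 1 attains both upper bounds.*

**Remark 2. Interpretation of Theorem 2.** Suppose that $p=O(n)$, as is the case whenever $\bar B$ has full column rank. Then (7) determines the optimal spectral error up to a constant, jointly in the dimension, confidence level, noise levels, Gramians and model difference. If also $\log(1/\delta)=O(n)$, then (6) does the same for every unitarily invariant norm. Knowing $\mathcal U$ and the loss in advance therefore gains only a constant factor over Algorithm 1. By Proposition 1, the result includes unstable systems with sufficiently many rollouts. We have not optimized the constants.

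### B. Data-dependent Bound

Condition (1) can fail for a few rollouts of a slowly mixing, marginally stable or unstable system. Larger radii cover these cases. For each system, let $\mu$ be the minimum of $\sigma^2NT$ and the nonzero eigenvalues of $S$, and set
$$r^2=8\sigma^2\Big(\log\frac{8\cdot9^n\sigma^2NT}{\mu\delta}+\frac12\log\det\big(I+2S/\mu\big)\Big). \tag{8}$$

**Theorem 3.** *Suppose only that, for each system, the $j$-th column of $W$ is $\sigma^2$-sub-Gaussian conditionally on the first $j$ columns of $Z$ and the first $j-1$ columns of $W$. Fix $\delta\in(0,1)$ and run Algorithm 1 with the radii (8). With probability at least $1-\delta$, if $\bar S+\hat S\succ0$, then for all $L$, $i\le n$ and $\Phi$,*
$$s_{3i-2}\big((\tilde\Theta-\Theta)L\big)\le4.2\,\varepsilon_i(L),\qquad\|(\tilde\Theta-\Theta)L\|_\Phi\le13\,\Phi(\varepsilon(L)),$$
*where $\varepsilon$ is built from the matrices $\bar P,\hat P$ of the algorithm.*

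This result allows feedback inputs. Upper bounds on the singular values of $D$ make it computable, although the estimator does not need them.

To compare with [1], we recall its main theorem. It assumes independent sub-Gaussian signals with independent coordinates and positive variances, together with lower bounds on $N_rT_r$ and $N_pT_p$. For each system, let $\sigma_{max}^2$ and $\sigma_*$ be the largest sub-Gaussian parameter and the largest coordinate kurtosis of $x_0,u_t,w_t$. With a universal constant $c>0$, define
$$\zeta=\frac{\sigma_{min}}{192\,\sigma_*},\qquad g=N\sigma_{max}^2\Big(1+\frac1c\log\frac2\delta\Big)\sum_{t=0}^{T-1}\Big(p+\sum_{k=0}^{t}\|A^k\|_F^2+\sum_{k=0}^{t-1}\|A^kB\|_F^2\Big).$$
Let $v_q=N_rT_r\bar\zeta^2+qN_pT_p\hat\zeta^2$ and $\phi_q=1+33(\bar g+q\hat g)/v_q$. The theorem states that, with probability at least $1-5\delta$, $\|\Theta_{WLS}(q)-\Theta\|$ is at most
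$$\mathcal B(q)=20\max(\bar\sigma,\sqrt q\,\hat\sigma)\sqrt{\frac{\log(9^n/\delta)+d\log\phi_q}{v_q}}+\frac{33q\hat g}{v_q}\|D\|.$$
For each system, set
$$\phi=1+\frac{33g}{NT\zeta^2},\qquad \alpha^2=\frac{\sigma^2(\log(9^n/\delta)+d\log\phi)}{NT\zeta^2}.$$

**Corollary 1.** *Under the hypotheses of [1, Theorem 1], with probability at least $1-5\delta$, the estimator of Theorem 3 satisfies*
$$s_{3i-2}(\tilde\Theta-\Theta)\le\min\{97\bar\alpha,\ 97\hat\alpha+5s_i(D)\}\quad\text{for all }i\le n. \tag{9}$$
*Moreover,*
$$\inf_{q\ge0}\mathcal B(q)\ge\min\Big\{10\bar\alpha,\ 10\hat\alpha+\frac{\hat\phi-1}2\|D\|\Big\},\qquad\frac{\hat\phi-1}{2}\ge16d. \tag{10}$$
*In particular, (9) implies $\|\tilde\Theta-\Theta\|\le10\inf_q\mathcal B(q)$.*

**Remark 3.** Proposition 1 of [1] also avoids the amplification factor when the weighted auxiliary data overwhelm the true data, but its bound never falls below $\|D\|$. Corollary 1 requires no choice between the two regimes.

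## V. Examples Illustrating Various Scenarios for Identification from Auxiliary Data

We give two analytical examples in which the improvement goes beyond (4).

### A. Scenario 1: The two experiments drive different actuators

Let $n=p=2$, $N_r=N_p=1$ and $T_r=T_p=T$. The initial states and noise vectors are standard Gaussian. For parameters $\kappa\ge2$ and $b>0$, let
$$\bar A=0,\qquad\hat A=\frac1{\sqrt T}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\bar B=\hat B=bV,\qquad V=\begin{bmatrix}1&1\\0&1/\kappa\end{bmatrix}.$$
The inputs are centered Gaussian with covariances $\bar U=\operatorname{diag}(1,\kappa^{-2})$ and $\hat U=\operatorname{diag}(\kappa^{-2},1)$. For large $T$, these systems are strictly stable and satisfy the assumptions of [1].

**Proposition 2.** *Fix $\delta\in(0,1/4)$. For every sufficiently large $\kappa$, there is $b$ such that, for all sufficiently large $T$,*
$$\mathbb P\Big(\inf_{q\ge0}\|\Theta_{WLS}(q)-\Theta\|\ge\frac{\kappa}{100\sqrt T}\Big)\ge0.9,$$
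*while the estimator of Theorem 1 satisfies $\|\tilde\Theta-\Theta\|\le35\sqrt{(\beta+1)/T}$ with probability at least $1-4\delta$.*

An extreme weight leaves one actuator poorly identified, and an intermediate weight magnifies the model difference by a factor of order $\kappa$. The infimum is inside the probability, so the conclusion covers every data-driven choice of $q$. A sharper analysis of weighted least squares therefore cannot yield Theorem 1.

### B. Scenario 2: A fault changes a small subsystem

Suppose that the auxiliary data were recorded before a fault that changed $k$ rows or $k$ columns of the model. Then $\operatorname{rank}D\le k$. Since $s_i(D)=0$ for $i>k$, (2) gives
$$\|\tilde\Theta-\Theta\|_F^2\le3\cdot34^2\,\beta\Big(\frac{k\bar\sigma^2}{\lambda_{min}(\bar\Gamma)}+\frac{n\hat\sigma^2}{\lambda_{min}(\hat\Gamma)}\Big),$$
however large the fault is. With abundant auxiliary data, the factor $n$ in the bound based on the true data alone becomes $k$. Neither $k$ nor the location of the fault is needed. In contrast, (10) shows that $\mathcal B(q)$ certifies at most a constant-factor gain once $\|D\|\ge\bar\alpha$.

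## VI. Conclusion

We showed that the error of identification with an auxiliary system is governed by an explicit profile built from the two Gramians and the singular values of the model difference. One closed-form estimator attains this profile for all weighted unitarily invariant norms. Under the conditions of Theorem 2 and Remark 2, it is locally minimax optimal up to a constant.

Some cases remain open. We do not claim optimality when $p\gg n$, or when the effective sample sizes are small and only Theorem 3 applies. Unknown noise levels and several auxiliary systems are also natural next steps.

## Appendix

### A. Intermediate Results

For $\bar P,\hat P\succeq0$ with $P=\bar P+\hat P\succ0$, define the quadratic form
$$\mathcal Q(e,f)=e'\bar Pe+(e+f)'\hat P(e+f),\qquad e,f\in\mathbb R^d.$$
Its square root is a seminorm on $\mathbb R^{2d}$.

**Lemma 1.**

*(a) With $H=\bar PP^{-1}\hat P$, we have $\min_e\mathcal Q(e,f)=f'Hf$, attained at $e=-P^{-1}\hat Pf$. The matrix $H$ is symmetric positive semidefinite.*

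*(b) We have $e'J(s)e=\min_h\{\mathcal Q(e,sh)+\|h\|^2\}$, and the minimizer is linear in $e$.*

*(c) Let $J_1$ be built from $\bar P_1\succeq\bar P/a^2$ and $\hat P_1\succeq\hat P/a^2$, where $a>0$. If $0\le t\le as$, then $J_1(t)\succeq J(s)/a^2$.*

*(d) We have $J(s)\succ0$, and $\varepsilon_i(L)$ is nonincreasing in $i$.*

*Proof.* Parts (a) and (b) follow by setting gradients to zero. In (a), we use $H=\hat P-\hat PP^{-1}\hat P$. In (b), the minimizer is $h=-s(I+s^2\hat P)^{-1}\hat Pe$.

For (c), given $h_1$, choose $h$ with $sh=th_1$ and $\|h\|\le a\|h_1\|$. The objective in (b) for $J_1(t)$ at $h_1$ is then at least $a^{-2}$ times the objective for $J(s)$ at $h$.

For (d), the two terms of $J(s)$ have the same kernels as $\bar P$ and $\hat P$, so $J(s)\succ0$. Monotonicity follows from (c) with $a=1$. ∎

The next lemma is deterministic and underlies all of our upper bounds.

**Lemma 2.** *In Algorithm 1, suppose that $P\succ0$ and that both systems satisfy*
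$$\|WZ'(S^\dagger)^{1/2}\|\le r. \tag{11}$$
*Then $s_i(\tilde D)\le\sqrt2\,s_i(D)$ and $s_{3i-2}((\tilde\Theta-\Theta)L)\le4.2\,\varepsilon_i(L)$ for all $i\le n$ and all $L$.*

*Proof.* Let $Y_0=\hat\Theta_{LS}-\bar\Theta_{LS}$ and $\Pi=HH^\dagger$, so that $Y=Y_0\Pi$. We have $(\bar\Theta_{LS}-\Theta)\bar S^{1/2}=\bar W\bar Z'(\bar S^\dagger)^{1/2}$, and likewise for the auxiliary system. Hence (11) gives, for every unit vector $v\in\mathbb R^n$,
$$\mathcal Q\big((\Theta-\bar\Theta_{LS})'v,\ (D-Y_0)'v\big)\le2. \tag{12}$$

We first bound the singular values of $\tilde D$. By (12) and Lemma 1(a), $\|(Y_0-D)H^{1/2}\|^2\le2$. Thus $U=Y-D\Pi$ satisfies $U'U\preceq2H^\dagger$, and
$$Y'Y\preceq2\Pi D'D\Pi+2U'U\preceq2\Pi D'D\Pi+4H^\dagger.$$
Monotonicity of eigenvalues gives $s_i(K)\le2s_i(D)^2$.

Let $R=K+4H^\dagger$. Then $Y'Y\preceq R$, which implies $YR^\dagger R=Y$. Whenever $0\preceq M\preceq R$, we have $\|(R^\dagger)^{1/2}M^{1/2}\|\le1$, and therefore
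$$(YR^\dagger M)'(YR^\dagger M)\preceq MR^\dagger M\preceq M. \tag{13}$$
Taking $M=K$ gives $\tilde D'\tilde D\preceq K$, which proves the first claim.

Next we show that $(\tilde\Theta,\tilde D)$ fits both data sets. Taking $M=4H^\dagger$ in (13) gives $(Y-\tilde D)'(Y-\tilde D)\preceq4H^\dagger$. Hence $\|(Y_0-\tilde D)H^{1/2}\|\le2$. Step 3 of the algorithm can be written as
$$\tilde\Theta-\bar\Theta_{LS}=(Y_0-\tilde D)\hat PP^{-1}.$$
This is the minimizer in Lemma 1(a), so for every unit vector $v$,
$$\mathcal Q\big((\tilde\Theta-\bar\Theta_{LS})'v,\ (\tilde D-Y_0)'v\big)\le4. \tag{14}$$

Let $E=\tilde\Theta-\Theta$ and $F=\tilde D-D$. By (12), (14) and the triangle inequality, $\mathcal Q(E'v,F'v)\le(2+\sqrt2)^2$ for all unit $v$.

Fix $i$ with $3i-2\le n$, the other cases being trivial, and put $s=s_i(D)$. The first claim and Lemma 9(a) give $s_{2i-1}(F)\le(1+\sqrt2)s$. Let $\Pi_i$ project onto the orthogonal complement of the first $2i-2$ left singular vectors of $F$. For a unit vector $v$ in its range, we can write $F'v=sh$ with $\|h\|\le1+\sqrt2$. Lemma 1(b) then gives
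$$v'EJ(s)E'v\le(2+\sqrt2)^2+(1+\sqrt2)^2<4.2^2.$$
Thus $\|\Pi_iEJ(s)^{1/2}\|\le4.2$, and $s_i(\Pi_iEL)\le4.2\,\varepsilon_i(L)$. Since $(I-\Pi_i)EL$ has rank at most $2i-2$, Lemma 9(a) completes the proof. ∎

The following converse constructs a single perturbation that realizes every third entry of the profile.

**Lemma 3.** *In Definition 2, suppose that $\varepsilon_1(L)>0$. Let $k$ be the number of $j\ge1$ with $3j-2\le n$ and $\varepsilon_{3j-2}(L)>0$, and let $\Lambda=\operatorname{diag}(\varepsilon_{3j-2}(L))_{j\le k}$. There exist $E_0,F_0\in\mathbb R^{k\times d}$ such that*
$$E_0\bar PE_0'+(E_0+F_0)\hat P(E_0+F_0)'\preceq I,\qquad E_0LL'E_0'=\Lambda^2,$$
*and $s_j(F_0)\le s_j(D)$ for all $j$.*

*Proof.* Write $\varepsilon_l=\varepsilon_l(L)$. Fix $l$ with $\varepsilon_l>0$, and put $s=s_l(D)$. Apply $J(s)^{-1/2}$ to the span of the first $l$ left singular vectors of $J(s)^{-1/2}L$. This gives an $l$-dimensional space on which
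$$e'J(s)e\le\|L'e\|^2/\varepsilon_l^2.$$
Attach to each such $e$ the vector $f=sh$, where $h$ is the minimizer in Lemma 1(b). The pairs $(e,f)$ form an $l$-dimensional space $\mathcal V_l$. Every nonzero pair in it has $L'e\ne0$. If we scale the pair so that $\|L'e\|=\varepsilon_l$, then $\mathcal Q(e,f)\le1$ and $\|f\|\le s_l(D)$.

For $j=1,\dots,k$, choose a pair $(e_j,f_j)\in\mathcal V_{3j-2}$, scaled in this way, that is orthogonal to all earlier pairs for each of the three quadratic forms
$$\mathcal Q(e,f),\qquad\|f\|^2,\qquad\|L'e\|^2.$$
This is possible because it imposes $3(j-1)$ linear constraints on a space of dimension $3j-2$.

Let $E_0$ and $F_0$ have rows $e_j'$ and $f_j'$. The Gram matrices of the three forms are diagonal. Their $j$-th entries are, respectively, at most $1$, at most $s_{3j-2}(D)^2\le s_j(D)^2$, and equal to $\varepsilon_{3j-2}^2$. The claims follow. ∎

The remaining lemmas of this subsection concern a single system.

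**Lemma 4.** *Let Assumption 1 hold, and suppose that $\max\{N,m\}\ge c_0\nu^4\beta$. With probability at least $1-\delta$,*
$$\tfrac12\Gamma\preceq S\preceq\tfrac32\Gamma. \tag{15}$$
*With probability at least $1-2\delta$, both (15) and (11) hold with $r^2=32\beta\sigma^2$.*

*Proof.* Almost surely, the columns of $Z$ lie in the range of $\Gamma$. Let $\xi$ collect all the independent unit-variance coordinates of Assumption 1. Fix $v$ with $v'\Gamma v=1$, and write $Z'v=M\xi$, so that $\|M\|_F^2=1$.

The covariance $MM'$ is block diagonal with $N$ equal blocks, so $\|M\|^2\le1/N$. Definition 1, applied to $U=va'$ for unit vectors $a$, gives $\|M\|^2\le1/m$. Hence both $\|M'M\|$ and $\|M'M\|_F^2$ are at most $1/\max\{N,m\}$. Lemma 7 gives
$$\mathbb P\big(|v'Sv-1|>1/4\big)\le2e^{-c_1c_0\beta/16}.$$
Apply this to $v=(\Gamma^\dagger)^{1/2}y$, with $y$ in a $1/4$-net of the unit sphere of the range of $\Gamma$. Lemma 9(d) and a union bound prove (15) when $c_0$ is large enough.

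Now apply Lemma 8 with $V=\Gamma+I-\Gamma\Gamma^\dagger$. On (15), we have $\det(I+V^{-1}S)\le(5/2)^d$ and $Z'S^\dagger Z\preceq3Z'(S+V)^{-1}Z$. Outside a further event of probability $\delta$,
$$\|WZ'(S^\dagger)^{1/2}\|^2\le\tfrac{32}3\sigma^2\big(n\log9+\log\tfrac1\delta+\tfrac d2\log\tfrac52\big)\le32\beta\sigma^2.\qquad∎$$

**Lemma 5.** *Under the noise condition of Theorem 3, the radius (8) satisfies (11) with probability at least $1-\delta/2$.*

*Proof.* For $j\ge0$, let $\lambda_j=2^{-j}\sigma^2NT$. Apply Lemma 8 with $V=\lambda_jI$ and failure probability $2^{-j-2}\delta$. All of these bounds hold with probability at least $1-\delta/2$.

Take the smallest $j$ with $\lambda_j\le\mu$. Then $\lambda_j>\mu/2$ and $2^{j+2}\le8\sigma^2NT/\mu$. The nonzero eigenvalues of $S$ are at least $\lambda_j$, so $Z'S^\dagger Z\preceq2Z'(S+\lambda_jI)^{-1}Z$. The claim follows because $64/9<8$. ∎

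For the lower bound, we need to know that a small change of the dynamics does not substantially change the Gramian, even for unstable systems.

**Lemma 6.** *Let Assumption 1 hold with $w_t\sim\mathcal N(0,\sigma^2I)$, and suppose that $m\ge\beta$. Add to $[A\ \ B]$ a matrix $E$ with $\|E\Gamma E'\|\le\beta\sigma^2/16$. The Gramian and effective sample size of the new system satisfy $\Gamma/2\preceq\Gamma_E\preceq2\Gamma$ and $m_E\ge m/4$.*

*Proof.* Write $Z=\mathcal H\xi$, where $\mathcal H$ is linear, $\xi$ has identity covariance, and one block of $\xi$ is $W/\sigma$. Let $\mathcal K\xi$ equal $E\mathcal H\xi/\sigma$ in that block and zero elsewhere. By Definition 1,
$$\|\mathcal K\|^2=\sup_{\|U\|_F=1}\frac{\mathbb E\langle E'U,Z\rangle^2}{\sigma^2}\le\frac{\|E\Gamma E'\|}{m\sigma^2}\le\frac1{16}.$$
The new system is the old one driven by the noise $w_t+Ez_t$. Its regressors are therefore $Z_E=\mathcal H\xi_E$, where $\xi_E=\xi+\mathcal K\xi_E$. The singular values of $(I-\mathcal K)^{-1}$ lie in $[4/5,4/3]$, so for every $U$,
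$$\tfrac12\mathbb E\langle U,Z\rangle^2\le\mathbb E\langle U,Z_E\rangle^2\le2\,\mathbb E\langle U,Z\rangle^2.$$
Summing over the matrices $U$ with one column equal to $v$ and the others zero compares $v'\Gamma_Ev$ with $v'\Gamma v$. The bound on $m_E$ then follows from Definition 1. ∎

### B. Proof of Theorem 1

Apply Lemma 4 to both systems. With probability at least $1-4\delta$, condition (11) holds for both, $\bar P\succeq\bar P_*/64$, and $\hat P\succeq\hat P_*/64$. In particular, $P\succ0$.

Lemma 1(c) with $a=8$ gives $\varepsilon_i(L)\le8\varepsilon_i^*(L)$. Lemma 2 then gives the first inequality in (2), and Lemma 9(b) gives the second. Taking $i=1$ and $L=I$ gives (3). ∎

### C. Proof of Proposition 1

The rollouts are independent and centered, so their contributions to $\mathbb E\langle U,Z\rangle^2$ add. It suffices to bound
$$\Omega=\mathbb E\Big(\sum_{t=0}^{T-1}a_t'z_t\Big)^2$$
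for one rollout by the appropriate multiple of $\sum_ta_t'\Gamma a_t$.

(a) By Cauchy–Schwarz, $\Omega\le(\sum_ta_t'\Gamma a_t)\,\mathbb E\sum_tz_t'\Gamma^\dagger z_t$. The last factor equals $\operatorname{rank}(\Gamma)/N\le d/N$.

(b) Since $z_t=\sum_{k\le t}\mathcal A^k\eta_{t-k}$, we have
$$\Omega\le\sum_{j\ge0}\Big\|\sum_{k=0}^{T-1}\Sigma^{1/2}(\mathcal A^k)'a_{j+k}\Big\|^2,\qquad\Gamma\succeq\frac N\chi\sum_{k=0}^{T-1}(T-k)\mathcal A^k\Sigma(\mathcal A^k)', \tag{16}$$
where $a_t=0$ for $t\ge T$. Apply Cauchy–Schwarz to the inner sum with weights $T-k$, and use $\sum_k(T-k)^{-1}\le1+\log T$. This gives
$$\Omega\le\frac{\chi(1+\log T)}{N}\sum_ta_t'\Gamma a_t.$$

(c) Let $\Sigma=\omega I$. By (16) and Young's convolution inequality, $\Omega\le\omega\gamma^2\sum_t\|a_t\|^2$. The term $k=0$ in (16) gives $\Gamma\succeq(NT\omega/\chi)I$, and the claim follows. ∎

### D. Proof of Theorem 2

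Write $\varepsilon^*=\varepsilon^*(L)$.

*Upper bounds.* Take any pair in $\mathcal U$. By (5) and Lemma 6, its Gramians are within a factor of two of $\bar\Gamma,\hat\Gamma$, and it satisfies (1). Also, $s_{2i-1}(D+F)\le2s_i(D)$. By Lemma 1(c) with $a=2$, its profile $\varepsilon^\circ$ satisfies $\varepsilon^\circ_{2i-1}\le2\varepsilon_i^*$. Hence $\varepsilon_1^\circ\le2\varepsilon_1^*$, and $\Phi(\varepsilon^\circ)\le4\Phi(\varepsilon^*)$ by Lemma 9(b). Theorem 1 now gives both upper bounds.

*Lower bound in (6).* We may assume $\varepsilon_1^*>0$. Take $E_0,F_0,\Lambda$ from Lemma 3, applied to $\bar P_*,\hat P_*$. For $G\in\mathbb R^{n\times k}$, consider the pair
$$(\Theta+GE_0,\ D+GF_0).$$
It belongs to $\mathcal U$ whenever $\|G\|\le1/4$. Draw the entries of $G$ independently from $\mathcal N(0,1/(400\beta))$. Since $5\sqrt\beta\ge\sqrt n+\sqrt k+3$, Lemma 10(a) gives $\mathbb P(\|G\|>1/4)\le0.02$.

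The laws of the initial states and inputs do not depend on $G$, and the transition densities are Gaussian. The log-likelihood is therefore a quadratic function of $G$, with quadratic part $-\frac12\operatorname{tr}(G\mathcal IG')$, where
$$\mathcal I=\bar\sigma^{-2}E_0\bar SE_0'+\hat\sigma^{-2}(E_0+F_0)\hat S(E_0+F_0)'.$$
Given the data, the rows of $G$ are thus independent Gaussian vectors with covariance $(400\beta I+\mathcal I)^{-1}$.

For each $G$ with $\|G\|\le1/4$, Lemmas 4 and 6 give $\bar S\preceq3\bar\Gamma$ and $\hat S\preceq3\hat\Gamma$ with probability at least $1-2\delta\ge0.9$. Hence the event $\mathcal E=\{\mathcal I\preceq3\beta I\}$, which is determined by the data, has probability at least $0.88$. On $\mathcal E$, the posterior row covariance is at least $I/(403\beta)$.

The matrix $O=\Lambda^{-1}E_0L$ has orthonormal rows. Every estimator therefore satisfies
$$\|(\check\Theta-\Theta-GE_0)L\|_\Phi\ge\|(\check\Theta-\Theta)LO'-G\Lambda\|_\Phi. \tag{17}$$
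Given data in $\mathcal E$, the matrix $G$ is distributed as $\Xi/\sqrt{403\beta}$ plus an independent matrix, where $\Xi\in\mathbb R^{n\times k}$ is standard Gaussian. By Lemma 10(b), the right side of (17) conditionally stochastically dominates $\|\Xi\Lambda\|_\Phi/\sqrt{403\beta}$.

Let $R$ be the triangular factor in the QR decomposition of $\Xi$. Then $R_{jj}^2$ is chi-squared with $n-j+1\ge2n/3$ degrees of freedom. The Chernoff bound gives $\mathbb P(\chi_l^2\le l/(121e))\le11^{-l}$, and these bounds sum to $0.1$ over $l\ge1$. With probability at least $0.9$, therefore, $|R_{jj}|\ge\sqrt n/23$ for all $j$. In that case, Lemma 9(b) and (c) give
$$\|\Xi\Lambda\|_\Phi=\|R\Lambda\|_\Phi\ge\frac{\sqrt n}{23}\|\Lambda\|_\Phi\ge\frac{\sqrt n}{69}\Phi(\varepsilon^*).$$

Note that $69\sqrt{403}<1400$. With probability at least $0.88\cdot0.9-0.02>4\delta$, we thus have both $\|G\|\le1/4$ and an error larger than $\sqrt{n/\beta}\,\Phi(\varepsilon^*)/1400$. Some fixed pair in $\mathcal U$ must then have such an error with probability greater than $4\delta$. This proves (6).

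*Lower bound in (7).* Let $G$ have $(1,1)$ entry $a=\frac14\sqrt{\log(1/\delta)/\beta}$ and all other entries zero. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under $0$ and $G$. Both pairs belong to $\mathcal U$, and $\|GE_0L\|=a\varepsilon_1^*$. By the chain rule and Lemma 3,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\tfrac12a^2\,\mathbb E_0\mathcal I_{11}\le\tfrac12a^2\beta=\tfrac1{32}\log\tfrac1\delta.$$
If $t<a\varepsilon_1^*/2$, no estimate has error at most $t$ under both pairs. By Lemma 10(c), the two failure probabilities sum to at least $\delta^{1/32}/2$, which exceeds $8\delta$ for $\delta\le1/20$. Hence
$$\mathcal R_\Phi(L)\ge\tfrac18\sqrt{\log(1/\delta)/\beta}\;\varepsilon_1^*.$$
Combining this with (6), and using $\max\{n,\log(1/\delta)\}/\beta\ge n/(2d)$, proves (7). ∎

### E. Proof of Theorem 3

By Lemma 5, condition (11) holds for both systems with probability at least $1-\delta$. The result follows from Lemma 2 and Lemma 9(b). ∎

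### F. Proof of Corollary 1

Under the stated hypotheses, [1, Lemma 2 and the proof of Lemma 4] show that, with probability at least $1-4\delta$, both systems satisfy
$$\tfrac1{33}NT\zeta^2I\preceq S\preceq gI.$$
The definitions give $\zeta\le\sigma$ and $g\ge dNT\sigma^2$, so $\phi\ge1+33d$. On the above event, $\mu\ge NT\zeta^2/33$. Hence $\sigma^2NT/\mu\le\phi$ and $\|I+2S/\mu\|\le2\phi$, and
$$r^2\le8\sigma^2\Big(\log\frac{2\cdot9^n}\delta+\log(4\phi)+\frac d2\log(2\phi)\Big)\le16\sigma^2\Big(\log\frac{9^n}\delta+d\log\phi\Big).$$
It follows that $\bar P\succeq I/(528\bar\alpha^2)$ and $\hat P\succeq I/(528\hat\alpha^2)$. Therefore
$$\varepsilon_i(I)\le\min\{23\bar\alpha,\ 23\hat\alpha+s_i(D)\},$$
and Theorem 3 gives (9).

For (10), suppose first that $N_rT_r\bar\zeta^2\ge v_q/2$. Then $\phi_q\ge(1+\bar\phi)/2\ge\bar\phi^{1/2}$, so the first term of $\mathcal B(q)$ is at least $10\bar\alpha$. Otherwise, $qN_pT_p\hat\zeta^2\ge v_q/2$. The same argument shows that the first term is at least $10\hat\alpha$, and the second is at least $(\hat\phi-1)\|D\|/2$. ∎

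### G. Proof of Proposition 2

Let $\tau=\kappa^{-2}$ and $D_1=\sqrt T\,D$, which does not depend on $T$. Define
$$\bar\Sigma=\operatorname{diag}(I+b^2V\bar UV',\ \bar U),\qquad\hat\Sigma=\operatorname{diag}(I+b^2V\hat UV',\ \hat U).$$

Fix $\kappa,b$ and let $T\to\infty$. For $t\ge1$, the true regressors are stationary and 1-dependent with covariance $\bar\Sigma$. The law of large numbers gives $\bar S/T\to\bar\Sigma$. The martingale central limit theorem gives $\bar W\bar Z'/\sqrt T\Rightarrow G_1\bar\Sigma^{1/2}$, where $G_1\in\mathbb R^{2\times4}$ is standard Gaussian.

Replacing $\hat A$ by $0$ changes each auxiliary state by $O(T^{-1/2})$ in $L^2$, uniformly in $t$. This changes $\hat S/T$ and the martingale $\hat W\hat Z'/\sqrt T$ by $O(T^{-1/2})$ in $L^1$. The same limits therefore hold for the auxiliary system, with $\hat\Sigma$ and an independent matrix $G_2$.

Parametrize $q$ by $q/(1+q)\in[0,1]$. By the continuous mapping theorem, $\sqrt T\inf_q\|\Theta_{WLS}(q)-\Theta\|$ converges in law to $\inf_q\|M(q)\|$, where
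$$M(q)=\big(G_1\bar\Sigma^{1/2}+qG_2\hat\Sigma^{1/2}+qD_1\hat\Sigma\big)(\bar\Sigma+q\hat\Sigma)^{-1}.$$
For independent standard Gaussian variables $g_1,\dots,g_4$,
$$M_{14}(q)=\frac{\sqrt\tau g_1+qg_2}{\tau+q},\qquad M_{13}(q)=\frac{g_3+q\sqrt\tau g_4}{1+q\tau}.$$
For large $\kappa$, with probability greater than $0.91$, we have $|g_1|,|g_4|\ge1/20$ and $|g_2|,|g_3|\le\kappa/40$. On this event, $|M_{14}(q)|\ge\kappa/80$ for all $q\le\tau$, and $|M_{13}(q)|\ge\kappa/80$ for all $q\ge1/\tau$.

It remains to treat $q\in[\tau,1/\tau]$. As $b\to\infty$, the first two columns of $M(q)$ converge almost surely, uniformly on this interval, to
$$\operatorname{diag}(1,0)\,V\operatorname{diag}(a_1,a_2)V^{-1},\qquad a_1=\frac{q\tau}{1+q\tau},\quad a_2=\frac q{\tau+q}.$$
The $(1,2)$ entry of this matrix is $\kappa(a_2-a_1)$. Considering $q\le1$ and $q\ge1$ separately gives $a_2-a_1\ge\frac12-\tau\ge\frac14$. For large $b$, therefore, $\mathbb P(\inf_q\|M(q)\|>\kappa/100)>0.9$. The portmanteau theorem gives the first claim.

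For the second claim, Proposition 1(c) shows that (1) holds for large $T$, since $\gamma$ is bounded uniformly over $T\ge4$. Moreover,
$$\frac1TJ_*(\|D\|)\to\frac{\bar\Sigma}\beta+\hat\Sigma(\beta I+\hat\Sigma)^{-1}\succeq\frac I{\beta+1}.$$
Here the first term controls the states and the first input, and the second term controls the second input. The claim follows from (3). ∎

### H. Auxiliary Results

**Lemma 7** (Hanson–Wright [21]). *There is a universal $c_1>0$ such that, if $\xi$ has independent $\nu^2$-sub-Gaussian coordinates, then for every square matrix $M$ and every $t>0$,*
$$\mathbb P\big(|\xi'M\xi-\mathbb E\xi'M\xi|>t\big)\le2\exp\Big(-c_1\min\Big\{\frac{t^2}{\nu^4\|M\|_F^2},\frac t{\nu^2\|M\|}\Big\}\Big).$$

**Lemma 8** ([20], in the matrix form of [1, Lemma 6]). *Let $W,Z$ satisfy the noise condition of Theorem 3, which holds under Assumption 1. For every deterministic $V\succ0$, with probability at least $1-\delta$,*
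$$\|WZ'(S+V)^{-1/2}\|^2\le\tfrac{32}9\sigma^2\Big(\log\frac{9^n}\delta+\frac12\log\det(I+V^{-1}S)\Big).$$

**Lemma 9** ([23] for (a) and (c); [22] for (d)).

*(a) $s_{i+j-1}(M_1+M_2)\le s_i(M_1)+s_j(M_2)$.*

*(b) If $a_1\ge\dots\ge a_n\ge0$ and $l\ge1$, then $\Phi(a)\le l\,\Phi(a_1,a_{l+1},a_{2l+1},\dots,0,\dots,0)$.*

*(c) Setting the off-diagonal entries of a square matrix to zero does not increase any unitarily invariant norm.*

*(d) The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$. For symmetric $M$, we have $\|M\|\le2\max_y|y'My|$, with the maximum taken over this net.*

Part (b) follows by splitting the indices into residue classes modulo $l$ and using monotonicity of $\Phi$.

**Lemma 10.**

*(a) [24] A standard Gaussian $\Xi\in\mathbb R^{n\times k}$ satisfies $\mathbb P(\|\Xi\|>\sqrt n+\sqrt k+t)\le e^{-t^2/2}$ for $t\ge0$.*

*(b) [25] For a centered Gaussian vector $\xi$, a symmetric convex set $C$ and any vector $a$, we have $\mathbb P(\xi+a\in C)\le\mathbb P(\xi\in C)$.*

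*(c) [26, Lemma 2.6] For any event $\mathcal E$, we have $\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$.*
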